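# On the computation of a prekernel element in the least core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle, Kern and Kuipers proved that an allocation in the intersection of the prekernel and the least core can be computed in polynomial time for every class of games with rational costs in which the minimum excess of a given allocation can be computed in polynomial time. We give a short proof of this theorem under the same assumption. If the surpluses are sorted and weighted with decreasing powers of two, their sum is a concave function, and each of its maximizers over the least core lies in the prekernel. Two linear programs, solved by the ellipsoid method with a common separation routine, therefore suffice.

*Key words and phrases.* Least core, prekernel, nucleolus, computational complexity, ellipsoid method.

## 1. Introduction

The complexity of the nucleolus depends strongly on the class of games considered. Polynomial algorithms exist for assignment games (Solymosi and Raghavan [1994]) and convex games (see Maggiorano *et al.* [2025] for a recent combinatorial approach), whereas the problem is *NP*-hard for minimum cost spanning tree games (Faigle *et al.* [1998]). A general positive result is due to Faigle, Kern and Kuipers [2001, Theorem 5.1]: whenever minimum excesses can be computed efficiently, so can a prekernel element in the least core. If the core meets the prekernel in a single point, this element is the nucleolus.

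The original proof alternates between linear programs and sequences of transfers. For $n$ players it uses up to $n^2$ rounds, and each round builds a new program from coalitions found in the previous one. The simplest proof we know of is the later one of Faigle *et al.* [2006], which removes the transfers from the algorithm. It maximizes the sorted vector of surpluses lexicographically and so finds an element of the lexicographic kernel, a subset of the kernel and the least core (see Yarom [1981]). On that route one optimizes level after level, and the sizes of the numbers passed from each level to the next must be controlled. Another approach minimizes a non-convex sum of squares whose zeros form the prekernel (see Meinhardt [2013]), but it does not address the least core.

The present paper shows that the theorem follows from maximizing one explicit concave function over the least core, namely

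$$\theta(x)=2^{m-1}s_{p_1}(x)+\cdots+2\,s_{p_{m-1}}(x)+s_{p_m}(x),$$

where $s_{p_1}(x)\le\cdots\le s_{p_m}(x)$ are the $m=n(n-1)$ surpluses at $x$. A maximizer lies in the prekernel because a power of two exceeds the sum of all smaller ones. It can be computed because a linear piece of $\theta$ that is active at $x$ is found by sorting. There are no rounds or levels to analyze, and no coalitions or pairs of players have to be fixed. The only result we use without proof is the equivalence of separation and optimization, on which the original proof relies as well.

The ingredients have a history. The function $\theta$, and the fact that transfers increase it, appear in Section 4 of Faigle *et al.* [2001]. There they serve to reprove the convergence theorem of Stearns [1968] and play no part in the algorithm. Monotone quantities of this kind belong to the dynamic theory of the kernel (see also Kalai *et al.* [1975] and Maschler and Peleg [1976]). That an optimal allocation admits no transfer is the argument by which Schmeidler [1969] placed the nucleolus in the kernel. Kohlberg [1972] obtained the nucleolus from a single linear program by giving rapidly decreasing weights to all the sorted excesses, of which there are exponentially many. Our contribution, which we have not found in the literature, is the observation that $\theta$ itself can be maximized exactly in polynomial time and that this proves the theorem.

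Sections 2 and 3 fix the notation and the computational model. We study $\theta$ in Section 4 and prove the theorem in Section 5. Applications and remarks follow.

## 2. Basic definitions

A *cooperative game* $(N,c)$ consists of a set $N$ of $n\ge2$ players and a cost function $c:2^N\to\mathbb{R}$ with $c(\emptyset)=0$. We write $x(S)=\sum_{k\in S}x_k$ and call $x\in\mathbb{R}^N$ an *allocation* if $x(N)=c(N)$. The *excess* of a coalition $S\subseteq N$ is $e(S,x):=c(S)-x(S)$, and

$$e_{min}(x):=\min\{e(S,x)\mid \emptyset\ne S\ne N\}.$$

For $\varepsilon\in\mathbb{R}$, let $C_\varepsilon$ be the set of allocations $x$ with $e_{min}(x)\ge\varepsilon$. Every $x\in C_\varepsilon$ satisfies $x_k\le c(\{k\})-\varepsilon$ for all $k$. Together with $x(N)=c(N)$, this shows that $C_\varepsilon$ is a polytope and that it is empty for large $\varepsilon$. The linear program that maximizes $\varepsilon$ subject to $x\in C_\varepsilon$ is thus feasible and bounded. We denote its optimal value by $\varepsilon(c)$ and set

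$$\mathrm{core}(c):=C_0,\qquad \mathrm{leastcore}(c):=C_{\varepsilon(c)}.$$

Let $\Pi$ be the set of the $m=n(n-1)$ ordered pairs of distinct players. For $p=(i,j)\in\Pi$, put $\mathscr{N}_p=\mathscr{N}_{ij}:=\{S\subseteq N\mid i\in S,\ j\notin S\}$ and define the *surplus*

$$s_p(x)=s_{ij}(x):=\min\{e(S,x)\mid S\in\mathscr{N}_{ij}\}.$$

The families $\mathscr{N}_p$ cover exactly the coalitions other than $\emptyset$ and $N$, so

$$e_{min}(x)=\min_{p\in\Pi}s_p(x). \tag{2.1}$$

The *prekernel* $\mathscr{K}^*(c)$ is the set of allocations $x$ with $s_{ij}(x)=s_{ji}(x)$ for all $(i,j)\in\Pi$.

## 3. Computational assumptions

We keep the model of Faigle *et al.* [2001]. Let $\mathscr{C}$ be a class of games with rational costs. A game in $\mathscr{C}$ is presented by $N$, an upper bound $\langle c\rangle$ on the encoding lengths of the numbers $c(S)$, and an oracle for $c$. An algorithm is *polynomial* if its number of bit operations and oracle calls is polynomial in $n$, $\langle c\rangle$ and the encoding length of any further input. Consider the following two assumptions on $\mathscr{C}$.

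**Assumption (CCM):** Some polynomial algorithm computes $e_{min}(x)$ from $(N,c)\in\mathscr{C}$ and a rational allocation $x$.

**Assumption (CCS):** Some polynomial algorithm computes $s_{ij}(x)$ from $(N,c)\in\mathscr{C}$, a rational allocation $x$ and a pair $(i,j)$.

By (2.1), (CCS) implies (CCM). The next lemma gives the converse and also produces minimizing coalitions. It is a variant of the reductions in Section 3 of Faigle *et al.* [2001].

**Lemma 3.1.** *Assume (CCM). Given a rational allocation $x$ and a pair $(i,j)$, one can compute in polynomial time a coalition $S\in\mathscr{N}_{ij}$ with $e(S,x)=s_{ij}(x)$.*

*Proof:* Let $K:=2\,(2^{\langle c\rangle}+\sum_k|x_k|)$, so that $|e(S,x)|\le K/2$ for all $S$. For $\emptyset\ne A\subseteq N\setminus\{j\}$, put

$$\mu(A):=\min\{e(S,x)\mid A\subseteq S\subseteq N\setminus\{j\}\}.$$

Form the allocation $x^A$ by adding $K$ to each coordinate of $x$ in $A$ and subtracting $K|A|$ from coordinate $j$. The number $e(S,x^A)+K|A|$ equals $e(S,x)$ if $A\subseteq S\subseteq N\setminus\{j\}$. For every other $S$, it is at least $e(S,x)+K\ge K/2\ge\mu(A)$. Hence $\mu(A)=e_{min}(x^A)+K|A|$, which we can compute.

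Start with $A=\{i\}$, for which $\mu(A)=s_{ij}(x)$. Add players $k\neq j$ to $A$, one at a time, as long as this is possible without changing $\mu(A)$. This takes at most $n^2$ evaluations of $\mu$. At the end, a coalition attaining $\mu(A)$ contains no player outside $A$, since such a player could still be added. So $A$ itself is the required coalition. ◇

### 3.1. The ellipsoid method

A *separation algorithm* for a finite system of rational linear inequalities takes a rational point and either confirms that it satisfies the system or returns an inequality of the system that it violates. We use the following theorem of Grötschel, Lovász and Schrijver (see Grötschel *et al.* [1993, Theorem 6.4.9] or Schrijver [1986, Corollary 14.1a]).

**Theorem 3.1.** *Let $P\subseteq\mathbb{R}^d$ be defined by inequalities of encoding length at most $\varphi$ each. Given $d$, $\varphi$, a vector $a\in\mathbb{Q}^d$ and a separation algorithm for the system, one can compute an optimal solution of $\max\{a^Tz\mid z\in P\}$, or detect that there is none. The number of bit operations and of calls to the separation algorithm, as well as the sizes of the queries and of the output, are polynomial in $d$, $\varphi$ and the encoding length of $a$.* ◇

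## 4. A concave potential for the prekernel

A *weighting* is a bijection $w:\Pi\to\{1,2,4,\dots,2^{m-1}\}$. Define

$$\theta(x):=\min_{w}\ \sum_{p\in\Pi}w_p\,s_p(x),$$

where $w$ ranges over all weightings. A weighting that attains this minimum satisfies

$$s_p(x)<s_q(x)\quad\Longrightarrow\quad w_p>w_q, \tag{4.1}$$

for otherwise exchanging $w_p$ and $w_q$ would lower the sum. All weightings with property (4.1) give the same sum. So a minimizing weighting is found by sorting the surpluses, and $\theta$ is the function displayed in Section 1.

Since the weights are positive, we also have

$$\theta(x)=\min\Big\{\sum_{p\in\Pi}w_p\,e(S_p,x)\ \Big|\ w\text{ a weighting},\ S_p\in\mathscr{N}_p\text{ for all }p\Big\}. \tag{4.2}$$

Thus $\theta$ is a minimum of finitely many affine functions. In particular, it is concave and continuous.

**Lemma 4.1.** *Let $x$ be an allocation and let $0<2\alpha<s_{ji}(x)-s_{ij}(x)$. Let $x'$ arise from $x$ by subtracting $\alpha$ from $x_i$ and adding $\alpha$ to $x_j$. Then*

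$$e_{min}(x')\ge e_{min}(x)\qquad\text{and}\qquad\theta(x')\ge\theta(x)+\alpha.$$

*Proof:* The excess rises by $\alpha$ on $\mathscr{N}_{ij}$, falls by $\alpha$ on $\mathscr{N}_{ji}$, and is unchanged elsewhere. Hence $s_{ij}$ rises by $\alpha$, and no surplus falls by more than $\alpha$.

Let $D$ be the set of pairs whose surplus falls. If $p\in D$, a coalition attaining $s_p(x')$ has lost excess and so belongs to $\mathscr{N}_{ji}$. Therefore

$$s_p(x')\ \ge\ s_{ji}(x)-\alpha\ >\ s_{ij}(x)+\alpha\ =\ s_{ij}(x')\qquad(p\in D). \tag{4.3}$$

In particular, every surplus that falls stays above $s_{ij}(x)\ge e_{min}(x)$. By (2.1), this proves the first claim.

Now let $w$ be a weighting that attains $\theta(x')$. By (4.1) and (4.3), the weights of the pairs in $D$ are distinct powers of two smaller than $w_{ij}$. Their sum is thus at most $w_{ij}-1$. Since $\theta(x)\le\sum_p w_ps_p(x)$, we obtain

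$$\theta(x')-\theta(x)\ \ge\ \sum_{p\in\Pi}w_p\big(s_p(x')-s_p(x)\big)\ \ge\ \alpha w_{ij}-\alpha(w_{ij}-1)\ =\ \alpha.$$

◇

**Proposition 4.1.** *Let $\varepsilon\le\varepsilon(c)$. Then $\theta$ attains its maximum on $C_\varepsilon$, and every maximizer lies in $\mathscr{K}^*(c)$.*

*Proof:* The maximum is attained because $C_\varepsilon$ is a non-empty polytope. If $x\in C_\varepsilon$ is not in $\mathscr{K}^*(c)$, then $s_{ij}(x)<s_{ji}(x)$ for some pair, and Lemma 4.1 yields $x'\in C_\varepsilon$ with $\theta(x')>\theta(x)$. ◇

## 5. Computing an element in $\mathrm{leastcore}(c)\cap\mathscr{K}^*(c)$

Let $P$ be the polyhedron of all $(x,\varepsilon,t)\in\mathbb{R}^N\times\mathbb{R}\times\mathbb{R}$ that satisfy

$$
\begin{array}{lll}
(5.1)\quad & x(N)=c(N), & \\[2pt]
(5.2) & \varepsilon\le e(S,x) & \text{for all }\emptyset\ne S\ne N,\\[2pt]
(5.3) & t\le\sum_{p\in\Pi}w_p\,e(S_p,x)\quad & \text{for all weightings }w\text{ and all choices }S_p\in\mathscr{N}_p.
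\end{array}
$$

We regard (5.1) as two inequalities. In view of (4.2), the system says precisely that $x\in C_\varepsilon$ and $t\le\theta(x)$.

**Algorithm:**

1. Maximize $\varepsilon$ over $P$. The optimal value is $\varepsilon(c)$.
2. Maximize $t$ over $P$ under the additional restriction $\varepsilon\ge\varepsilon(c)$. Output the $x$-part of an optimal solution.

The second step maximizes $\theta$ over the least core. By Proposition 4.1, it has an optimal solution, and the output lies in $\mathrm{leastcore}(c)\cap\mathscr{K}^*(c)$. For the running time, we assume (CCM) and check the two requirements of Theorem 3.1.

*Encoding length.* In (5.3), the coefficient of each $x_k$ is an integer of absolute value less than $2^m$. The constant term $\sum_p w_pc(S_p)$ is a sum of $m$ rationals of length $O(m+\langle c\rangle)$. So every inequality in (5.1)–(5.3) has length $O(m^2+m\langle c\rangle)$.

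*Separation.* Given a rational point $(x,\varepsilon,t)$, we first test (5.1). If it holds, Lemma 3.1 provides coalitions $S_p\in\mathscr{N}_p$ with $e(S_p,x)=s_p(x)$ for all $p\in\Pi$. Sorting these numbers gives $e_{min}(x)$ and a weighting $w$ that attains $\theta(x)$. If $\varepsilon>e_{min}(x)$, then (5.2) is violated by a coalition $S_p$ of smallest excess. If $t>\theta(x)$, then (5.3) is violated by $w$ and the coalitions $S_p$. Otherwise the point lies in $P$.

The first step is therefore polynomial, and in particular $\varepsilon(c)$ has polynomial encoding length. The second step adds one inequality of polynomial length, which we test directly, so it is polynomial too. This establishes the theorem of Faigle *et al.* [2001] in full.

**Theorem 5.1.** *Let $\mathscr{C}$ be a class of games with rational costs that satisfies (CCM) or, equivalently, (CCS). Then an allocation in $\mathrm{leastcore}(c)\cap\mathscr{K}^*(c)$ can be computed in polynomial time for all $(N,c)\in\mathscr{C}$.* ◇

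## 6. Convex games and MCST-games

If the core is non-empty, the nucleolus belongs to both the core and the prekernel (Schmeidler [1969]). We may then apply Proposition 4.1 with $\varepsilon=0$ and omit the first step of the algorithm.

**Corollary 6.1.** *If $\mathrm{core}(c)\cap\mathscr{K}^*(c)$ is a single point, then the nucleolus is the unique maximizer of $\theta$ over the core. For such games in a class satisfying (CCM), it is obtained in polynomial time from the single linear program*

$$\max\{t\mid(x,\varepsilon,t)\in P,\ \varepsilon\ge0\}.$$

◇

The intersection is a single point for convex games, *i.e.*, for submodular $c$ (Maschler *et al.* [1972]). Here (CCS) holds as well, since $s_{ij}(x)$ is the minimum of a submodular function over the sets between $\{i\}$ and $N\setminus\{j\}$ (see Grötschel *et al.* [1993]).

The intersection is also a single point for minimum cost spanning tree games (Granot and Huberman [1984]). The characterization in Corollary 6.1 thus holds for all of these games, and the algorithm is polynomial on every subclass that satisfies (CCM). Examples of such subclasses are given in Section 7 of Faigle *et al.* [2001].

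## 7. Open problems and remarks

The same argument yields an element of the *kernel*. This is the set of imputations $x$ (allocations with $x_k\le c(\{k\})$ for all $k$) for which $s_{ij}(x)<s_{ji}(x)$ implies $x_j=c(\{j\})$. If an imputation violates this condition, Lemma 4.1 with a small $\alpha$ gives an imputation with a larger value of $\theta$. Hence, provided imputations exist, every maximizer of $\theta$ over the imputations lies in the kernel. Under (CCM), one is found in polynomial time by maximizing $t$ over $P$ with the $n$ additional restrictions $x_k\le c(\{k\})$.

We do not claim that our output lies in the lexicographic kernel, and in this respect Faigle *et al.* [2006] prove more than Theorem 5.1. The saving in our proof comes from asking for less. The weights need only detect an improving transfer between two players, and for this the ratio $2$ suffices in every game.

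Like the original algorithm, ours depends on the ellipsoid method. Its weights have polynomial length but exponential magnitude. We do not know whether Proposition 4.1 holds for some weighted sum of the sorted surpluses with non-increasing positive integer weights bounded by a polynomial in $n$.
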